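# Facial disjunctive programs: Sequential convexification from the definition of a face

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Balas' theorem that the convex hull of the feasible points of a facial disjunctive program can be generated one disjunction at a time. The proof checks, on pairs of points, that one auxiliary set is convex. It uses no vertices, no disjunctive normal form and no theorem on polyhedra. It applies to any convex ground set, bounded or not, provided that hulls are taken without closure. We also include an elementary proof, along known lines, of Balas' representation of the closed convex hull of finitely many nonempty polyhedra in the nonnegative orthant.

*Keywords:* Sequential convexification; Facial disjunctive programs; Extreme sets

## 1. Introduction: Sequential convexification

A disjunctive program asks for the minimum of a linear function over those points of a polyhedron $F_0$ which satisfy a list of disjunctions of linear inequalities. It is called facial if each inequality of each disjunction cuts out a face of $F_0$. Balas [2, Theorem 5.3 and Corollary 5.3.1] proved that, for a facial program with $F_0$ bounded, one reaches the convex hull of the feasible set by imposing the disjunctions in turn and convexifying after each. This is the concluding result of [2], and the one we treat as its main theorem.

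We know of two earlier kinds of proof. The first, that of [2], starts from the identity $G\cap\operatorname{conv}X=\operatorname{conv}(G\cap X)$ for a single face $G$, proved by examining the terms of a convex combination. The disjunctions are then expanded into disjunctive normal form, the identity is applied repeatedly within each term, and the resulting hulls are merged. For the 0–1 case see [3] and [6, Section 5.4]. Cornuéjols and Patil [7, Lemma 1 and Theorem 1] carry out the single-face argument for arbitrary convex sets, so boundedness is not essential to this approach. Balas, Tama and Tind [4] study sequential convexification beyond the facial case.

The second kind, and the shortest known to us, is the vertex proof of Aprile, Conforti and Di Summa [1, Theorem 2.1], written for 0–1 disjunctions. It observes that each step deletes the vertices violating the current disjunction. It takes only a few lines, but it rests on polyhedral theory: a bounded polyhedron is the convex hull of its vertices, and the vertices of a face are the vertices of the polyhedron lying in that face. To identify the final hull, one also needs the feasible set to be a union of faces.

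Our proof neither decomposes points nor keeps track of vertices. It rests on the following observation:

> The points of $F_0$ which either belong to the final convex hull, or violate a disjunction not yet imposed, form a convex set.

Hence convexification never leads out of this set, and when no disjunction is left, only the final hull remains. The argument is about as long as the printed vertex proof, but needs nothing beyond the definitions of convex hull and face. Both the vertex theory of the second approach and the single-face identity of the first are eliminated. The observation extends the familiar fact that deleting a face from a convex set leaves a convex set. We have not seen it used for this purpose.

Section 2 records the defining property of faces. Section 3 proves the theorem and examines its hypotheses. Section 4 proves the linear programming representation of [2, Theorem 2.1], which describes the hull for a single disjunction. There the main idea comes from Ben-Tal and Nemirovski [5], and we claim no improvement on it. The results of [2] on reverse polars and facets are neither used nor reproved.

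We write $\operatorname{conv}X$ for the smallest convex set containing $X$, $\operatorname{clconv}X$ for its closure, and $X-Y$ for set difference. Let $F_0\subseteq R^n$ be convex; in [2], $F_0=\{x\mid Ax\ge a_0,\ x\ge0\}$. The disjunctions are

$$\bigvee_{i\in Q_j}(d^ix\ge d_{i0}),\qquad j\in S.$$

Put $F_i=\{x\in F_0\mid d^ix\ge d_{i0}\}$. Disjunction $j$ is *facial* if $F_i$ is a face of $F_0$ for every $i\in Q_j$. For $T\subseteq S$, the points of $F_0$ satisfying the disjunctions in $T$ form the set

$$F^T=\bigcap_{j\in T}\ \bigcup_{i\in Q_j}F_i,\qquad F^\emptyset=F_0. \tag{1}$$

Thus $F^S$ is the feasible set, and $F^S=F^T\cap F^{S-T}$. For instance, if $0\le x_j\le1$ on $F_0$, the condition $x_j\in\{0,1\}$ is the facial disjunction $(-x_j\ge0)\vee(x_j\ge1)$.

## 2. Faces and extreme sets

A subset $E$ of a convex set $C$ is *extreme* in $C$ if, for all $y,z\in C$ and $0<\lambda<1$,

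$$\lambda y+(1-\lambda)z\in E\ \Rightarrow\ y,z\in E. \tag{2}$$

A *face* is a convex extreme set. These notions are standard (see [8, Section 18] and [9]), as is the next lemma.

**Lemma 2.1.** *Unions and intersections of extreme subsets of $C$ are extreme.*

**Proof.** By (2), each of the given sets that contains $\lambda y+(1-\lambda)z$ also contains $y$ and $z$. □

In [2], a face of a polyhedron $C$ is obtained by turning some valid inequalities $gx\ge g_0$ into equations. Such a set satisfies (2), since a positive combination of the nonnegative numbers $gy-g_0$ and $gz-g_0$ vanishes only if both do. Hence a program that is facial in the sense of [2] is facial in ours.

## 3. Generating the convex hull one disjunction at a time

**Theorem 3.1.** *Let $F_0$ be convex, let $T\subseteq S$, and let the disjunctions in $S-T$ be facial. Then*

$$\operatorname{conv}(F^{S-T}\cap\operatorname{conv}F^T)=\operatorname{conv}F^S.$$

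**Proof.** By (1) and Lemma 2.1, $E=F^{S-T}$ is extreme in $F_0$. Put $H=\operatorname{conv}F^S$ and

$$W=H\cup(F_0-E)\subseteq F_0.$$

The set $W$ is convex. Indeed, let $x=\lambda y+(1-\lambda)z$ with $y,z\in W$ and $0<\lambda<1$. If $x\notin E$, then $x\in F_0-E$. If $x\in E$, then $y,z\in E\cap W\subseteq H$ by (2), so $x\in H$.

Also $F^T\subseteq W$, since $F^T\cap E=F^S\subseteq H$. Therefore $\operatorname{conv}F^T\subseteq W$, and

$$F^S\subseteq E\cap\operatorname{conv}F^T\subseteq E\cap W\subseteq H.$$

Taking convex hulls gives the result. □

**Corollary 3.1.1.** *Let $F_0$ be convex, and let $j_1,\dots,j_s$ be any ordering of a finite set $S$ of facial disjunctions. Define*

$$K_0=F_0,\qquad K_t=\operatorname{conv}(F^{\{j_t\}}\cap K_{t-1}),\quad t=1,\dots,s.$$

*Then $K_t=\operatorname{conv}F^{\{j_1,\dots,j_t\}}$ for every $t$. In particular, $K_s=\operatorname{conv}F^S$.*

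**Proof.** For $t=0$, both sides equal $F_0$. The step from $t-1$ to $t$ is Theorem 3.1, with $\{j_1,\dots,j_t\}$ in place of $S$ and $T=\{j_1,\dots,j_{t-1}\}$. □

When $F_0$ is a bounded polyhedron and all disjunctions are facial, these two statements are Theorem 5.3 and Corollary 5.3.1 of [2]. Their proof is now complete. The following remarks show the limits of the result.

**Remark 3.1.1.** The proof used nothing about $F^T$ except that it lies in $F_0$. It thus shows that an extreme subset $E$ of $F_0$ satisfies

$$\operatorname{conv}(E\cap\operatorname{conv}X)=\operatorname{conv}(E\cap X)\quad\text{for all }X\subseteq F_0. \tag{3}$$

No other subset of $F_0$ does. Suppose that (2) fails, say $x=\lambda y+(1-\lambda)z\in E$ and $y\notin E$. Then $y\ne z$, so $x\neq z$. For $X=\{y,z\}$, the left side of (3) contains $x$, while the right side is contained in $\{z\}$.

**Remark 3.1.2.** When $F_0$ is unbounded, conv cannot in general be replaced by clconv. Let $F_0=\{x\in R^2\mid 0\le x_1\le1,\ x_2\ge0\}$, and take the two facial disjunctions

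$$(x_1\le0)\vee(x_1-x_2\ge1),\qquad (x_1\ge1)\vee(x_1+x_2\le0).$$

Each selects one unbounded edge of $F_0$ and the opposite vertex. Then $F^S=\{(0,0),(1,0)\}$, and

$$\operatorname{conv}F^{\{1\}}=\{x\in F_0\mid x_1<1\}\cup\{(1,0)\}.$$

This is exactly the set $W$ of the proof for $T=\{1\}$, and it meets $F^{\{2\}}$ in $F^S$. Its closure, however, is $F_0$. Hence

$$\operatorname{clconv}(F^{\{2\}}\cap\operatorname{clconv}F^{\{1\}})=F_0,$$

whereas $\operatorname{clconv}F^S$ is a segment.

## 4. The closed convex hull of a union of polyhedra

We now turn to Theorem 2.1 of [2]. Let $Q$ be finite, and let

$$F_h=\{x\in R^n\mid A^hx\ge a_0^h,\ x\ge0\},\quad h\in Q.$$

Put $F=\bigcup_{h\in Q}F_h$ and $Q^*=\{h\in Q\mid F_h\ne\emptyset\}$. Let $P$ be the closed convex set of vectors $\xi=(\xi^h,\xi_0^h)_{h\in Q^*}$ satisfying

$$A^h\xi^h\ge a_0^h\xi_0^h,\quad(\xi^h,\xi_0^h)\ge0\quad(h\in Q^*),\qquad\sum_{h\in Q^*}\xi_0^h=1,$$

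and let $\pi(\xi)=\sum_{h\in Q^*}\xi^h$.

The proof in [2] decomposes each $\xi^h$ into vertices and extreme directions. This can be avoided by perturbing the weights $\xi_0^h$ so that all are positive, as in the treatment of conic representable sets in [5, Lecture 3]. In the language of Section 2, the complement of an extreme set is dense unless it is empty.

**Theorem 4.1.** *If $Q$ is finite and $F\ne\emptyset$, then $\operatorname{clconv}F=\pi(P)$.*

**Proof.** For $x\in F_h$, let $e_h(x)$ be the vector whose block $h$ is $(x,1)$ and whose other blocks are zero. Then $e_h(x)\in P$ and $\pi(e_h(x))=x$.

(i) The set $\pi(P)$ is convex and contains $F$. It is also closed. Indeed, on $P$ we have $0\le\xi^h\le\pi(\xi)$ and $0\le\xi_0^h\le1$. A sequence in $P$ whose images converge to $x$ is therefore bounded, and any of its cluster points is a point of $P$ with image $x$. Hence $\operatorname{clconv}F\subseteq\pi(P)$.

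(ii) If $\xi\in P$ has all its weights positive, then $\xi^h/\xi_0^h\in F_h$ for each $h\in Q^*$, and

$$\pi(\xi)=\sum_{h\in Q^*}\xi_0^h\,(\xi^h/\xi_0^h)\in\operatorname{conv}F.$$

Choose $u^h\in F_h$ for each $h\in Q^*$, and let $\eta\in P$ be the average of the points $e_h(u^h)$. For any $\xi\in P$ and $0<\varepsilon<1$, all weights of $(1-\varepsilon)\xi+\varepsilon\eta\in P$ are at least $\varepsilon/|Q^*|$. Thus

$$(1-\varepsilon)\pi(\xi)+\varepsilon\pi(\eta)\in\operatorname{conv}F.$$

Letting $\varepsilon\to0$ gives $\pi(\xi)\in\operatorname{clconv}F$. □
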